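# A Barrier to Benign Overfitting and Balanced Error Rates for Regularized Risk Minimizers in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected risk estimators for Positive and Unlabeled (PU) learning, such as nnPU, abs-PU and DC-PU, keep the negative-class empirical risk from becoming negative. Flexible models can drive these estimators to zero, a regime that their consistency theorems do not cover. We prove a lower bound that holds for all models and regularizers at once. It applies to exact minimizers, with fixed tie-breaking, of any objective that sees the unlabeled data only through their empirical risk. The loss is the zero-one loss, or any symmetric loss if that risk is clipped or rounded to four examples.

For every ROC curve with bounded likelihood ratio, we give a finite family of problems with that curve. On most of them, in large samples, such a learner either has trivial recall or pays for its generalization gap on the positives with false positives. A matching regularizer yields exact worst-case limits at zero training risk. With class prior $\pi$ and small Bayes error $r$, the best limiting error is $2r(1-\pi)/(1-\pi+r)$. The optimal equal error rate is attainable on all problems if and only if $\pi\le1/2$. The uncorrected estimator, whose training risk is negative, attains either optimum with a suitable regularizer.

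## 1 Introduction

**P**ositive and **U**nlabeled (**PU**) learning trains a binary classifier from a sample of positives and a sample of the whole population. Its standard tool is the unbiased risk estimator uPU [1], whose negative-class term can fall below zero. This is commonly treated as the mark of overfitting. Accordingly, nnPU [2] clips the term at zero, and abs-PU [3] takes its absolute value.

Li et al. [4] observed that the clipped term reaches zero during training, and that the resulting false negative rate (FNR) and false positive rate (FPR) differ widely. Their estimator DC-PU raises the floor of the negative-class term and constrains the two empirical class risks to be equal. Its analysis, like that of nnPU, assumes vanishing Rademacher complexity. Under that assumption empirical risks approach their expectations, so they cannot vanish when the classes overlap. The regime that motivates DC-PU is therefore left open.

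In supervised learning, zero training risk need not hurt. A suitable regularizer selects an interpolating classifier that is still consistent. We ask the corresponding question about **benign overfitting with corrected risks**: can some model and regularizer fit a corrected PU risk to zero and still learn the optimal classifier on every problem? For accuracy the answer is `NO`. For balanced error rates it is `YES` exactly when the positive class is not the majority.

Both answers follow from one inequality. Let $\widehat R_{\rm neg}$ be the negative-class empirical risk and $\widehat R_p^+$ the training FNR. Up to an arbitrarily small error,

$$(1-\pi)\,\mathrm{FPR}\ \ge\ \widehat R_{\rm neg}+\pi\big(\mathrm{FNR}-\widehat R_p^+\big).\tag{1}$$

Thus memorizing the positives must produce either negative empirical risk or false positives. Our contributions are as follows.

- We prove Eq.(1) in large samples for every finite-precision risk minimizer (**Sec 3.1**), unless its recall is trivial. It holds on most problems of a finite family with any prescribed ROC curve of bounded likelihood ratio. No convexity, continuity or capacity assumption is made.
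- For clipped objectives such as nnPU, we prove an explicit finite-sample version without any precision assumption.
- We construct a regularizer that matches the bound. For small optimal error, this gives the exact worst-case cost of zero training risk, for both accuracy and the equal error rate.

## 2 Preliminaries and Analysis

In this section, we fix notation and explain why zero risk means less in PU learning than in supervised learning.

### 2.1 Preliminaries of PU learning

**Problem setup** A *problem* consists of atomless class-conditional distributions $P$ and $N$ on $\mathcal X=[0,1)$. This domain loses no generality, since $\mathbb R^d$ is Borel isomorphic to it. The prior $\pi\in(0,1)$ is known, and $U=\pi P+(1-\pi)N$. We observe independent samples $\mathcal D_p\sim P^{n_p}$ and $\mathcal D_u\sim U^{n_u}$, with empirical measures $\widehat P$ and $\widehat U$. We write $Pg=\int g\,dP$.

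The loss is non-negative and symmetric, *i.e.* $\ell(t,+1)+\ell(t,-1)=1$. The zero-one, ramp and sigmoid losses are examples. We represent a model by its loss against the label $-1$, which is a function $g:\mathcal X\to[0,1]$. Define

$$\mathrm{FNR}(g)=1-Pg,\qquad \mathrm{FPR}(g)=Ng,\qquad R(g)=\pi\,\mathrm{FNR}(g)+(1-\pi)\,\mathrm{FPR}(g).$$

For the zero-one loss, $g$ is $\{0,1\}$-valued and these are the usual error rates. In general they are the class risks under the training loss. Equivalently, they are the error rates of predicting $+1$ with probability $g(x)$.

**Risk estimators** Put $\widehat R_p^+(g)=1-\widehat Pg$ and $\widehat R_{\rm neg}(g)=\widehat Ug-\pi\widehat Pg$. The estimators of [1, 2, 3] are

$$\widehat R_{\rm uPU}=\pi\widehat R_p^++\widehat R_{\rm neg},\quad \widehat R_{\rm nnPU}=\pi\widehat R_p^++\max\{0,\widehat R_{\rm neg}\},\quad \widehat R_{\text{abs-PU}}=\pi\widehat R_p^++|\widehat R_{\rm neg}|.$$

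In the form analyzed in [4], DC-PU minimizes $\pi\widehat R_p^++\max\{(1-\pi)\widehat R_p^+,\widehat R_{\rm neg}\}$ subject to $\widehat R_{\rm neg}=(1-\pi)\widehat R_p^+$. Its *weak* variant omits the equality constraint.

### 2.2 An Observation on Zero Risk

The nnPU risk vanishes exactly when $\widehat Pg=1$ and $\widehat Ug\le\pi$. Suppose that the selected classifier has $Ug<\pi$. Then it also has zero risk on fresh unlabeled samples from all nearby distributions $U'$. If the classifier selected for $U'$ has the same property, each is admissible for the other's data. A fixed regularizer must then select the same classifier for both, although the two problems may need different ones.

This suggests that a learner which adapts to $U$ must have $Ug\ge\pi$, that is, $(1-\pi)\mathrm{FPR}\ge\pi\,\mathrm{FNR}$. Concentration of measure makes the argument rigorous for nnPU.

The estimators abs-PU and DC-PU are harder, because they require $\widehat Ug=\pi$ exactly. A model can meet this by memorizing unlabeled points, and it is then inadmissible on a typical fresh sample. Lemma 3.1 resolves this case.

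## 3 The Error Rates of Risk Minimizers in PU Learning

In this section, we define the learners and problems under study, and then state our results.

### 3.1 Risk Minimizers

Let $\mathcal G$ be a standard Borel space of models with $(g,x)\mapsto g(x)$ measurable. A **risk minimizer** returns

$$\widehat g=\mathop{\arg\min}_{g\in\mathcal G}\ \Psi\big(g,\widehat Ug\big),\qquad \Psi:\mathcal G\times[0,1]\to\mathbb R\cup\{+\infty\}.\tag{2}$$

The measurable function $\Psi$ may depend arbitrarily on $\pi$, the sample sizes, $\mathcal D_p$ and an independent random seed. It may not depend on $\mathcal D_u$. Ties are broken by the least value of a fixed measurable injection $\iota:\mathcal G\to\mathbb R$. We assume that $\widehat g$ is measurable and exists almost surely with finite objective value.

Eq.(2) includes each estimator of Sec 2.1 plus any regularizer $\Omega(g)$. It also includes minimizing $\Omega$ subject to zero risk. We consider two kinds of risk minimizers.

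- **Finite precision.** Either all models are $\{0,1\}$-valued, or $\Psi(g,v)$ depends on $v$ only through $\lfloor n_uv/4\rfloor$. For the zero-one loss this is no restriction.
- **Clipped at a floor $\varphi(g)$.** We have $\Psi(g,v)\le\Psi(g,v')$ for all $v'$ whenever $v-\pi\widehat Pg\le\varphi(g)$. This holds for nnPU with $\varphi=0$, and for weak DC-PU with $\varphi=(1-\pi)\widehat R_p^+$.

**Problem family** A regularizer can hard-code the answer to any single problem, so a lower bound needs a family. Let $P$ be uniform, and let $u:[0,1)\to[\pi,K]$ be a non-decreasing probability density. For a permutation $\sigma$ of $\{0,\dots,m-1\}$, let $U_\sigma$ have density

$$u_\sigma\Big(\frac{i+t}m\Big)=u\Big(\frac{\sigma(i)+t}m\Big),\qquad t\in[0,1).$$

The $m!$ problems $(P,U_\sigma)$ share one optimal ROC curve. Every problem with $U\le KP$ has the ROC curve of such a family: take for $u$ the quantile function of $dU/dP$ under $P$. Below, probabilities are over a uniformly random $\sigma$ and the data.

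### 3.2 Theoretical Analysis

All proofs are in Appendix A. For $y\in\mathcal X^n$, write $S_g(y)=\sum_jg(y_j)$. The first result says that models which memorize their own samples reproduce a prescribed empirical risk somewhere in every non-negligible set of samples.

**Lemma 3.1.** *For all $s_0,C_0,q>0$, the following holds when $n$ is large enough. Let $Q$ be a distribution on $\mathcal X$, $\mathcal G_0\subseteq\mathcal G$, $s\in[s_0,1/2]$ and $k\in\mathbb R$. Let $(g,z)$ be a random pair with $g\in\mathcal G_0$, $z\sim Q^n$ and*

$$|nQg-(k-sn)|\le C_0,\qquad \mathbb E\,|S_g(z)-(k+sn)|\le C_0\sqrt{n\ln n}.\tag{3}$$

*If $Q^n(B)\ge q$, then some $g_0\in\mathcal G_0$ and $y\in B$ satisfy $|S_{g_0}(y)-k|<2$. If the models are $\{0,1\}$-valued and $k$ is an integer, one can have $S_{g_0}(y)=k$.*

Lemma 3.1 lets us treat objectives with no regularity in the empirical risk, including exact equality constraints.

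**Theorem 3.2.** *Let $\varepsilon\in(0,1)$. There is $n_0=n_0(m,\varepsilon,\pi,K)$ with the following property. For every $n_u\ge n_0$, every $n_p$ and every finite-precision risk minimizer, with probability at least $1-48\exp\!\big(-\frac{m\pi^2\varepsilon^2}{512K^4}\big)$, either*

$$(1-\pi)\,\mathrm{FPR}(\widehat g)\ \ge\ \widehat R_{\rm neg}(\widehat g)+\pi\big(\mathrm{FNR}(\widehat g)-\widehat R_p^+(\widehat g)\big)-\varepsilon\tag{4}$$

*or*

$$1-\mathrm{FNR}(\widehat g)\ \le\ \widehat U\widehat g+\varepsilon.\tag{5}$$

We call Eq.(5) *trivial recall*. Up to $\varepsilon$, such a classifier finds no more positives than a coin that predicts $+1$ as often as $\widehat g$ does on $\mathcal D_u$.

Theorem 3.2 does not assume interpolation. For DC-PU at any regularization strength, the equality constraint turns Eq.(4) into

$$(1-\pi)(\mathrm{FPR}-\mathrm{FNR})\ \ge\ (2\pi-1)\big(\mathrm{FNR}-\widehat R_p^+\big)-\varepsilon,$$

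with a further $4/n_u$ subtracted if the constraint is rounded. When $\pi>1/2$, balancing the training error rates therefore converts a generalization gap into unbalanced test error rates.

For clipped objectives, the exceptional classifiers are only those at chance level.

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$. For all sample sizes and every risk minimizer clipped at $\varphi$, with probability at least $1-6e^{-m\varepsilon^2/(128K^2)}-6e^{-n_u\varepsilon^2/2}$, either Eq.(4) holds with $\varphi(\widehat g)$ in place of $\widehat R_{\rm neg}(\widehat g)$, or*

$$(1-\pi)\,\big|1-\mathrm{FNR}(\widehat g)-\mathrm{FPR}(\widehat g)\big|\le\varepsilon.$$

We next show that these bounds are attained. Fix a sequence of sample sizes with $n_p,n_u\to\infty$, and let $\omega\in[-\pi,1-\pi)$. A sequence of risk minimizers **interpolates at level $\omega$** on a problem if $\widehat R_p^+(\widehat g)\to0$ in probability and one of the following holds:

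- the learners have finite precision, and $\widehat R_{\rm neg}(\widehat g)\to\omega$ in probability;
- the learners are clipped, and $\varphi(\widehat g)\to\omega$ in probability.

Let $M:[0,1]^2\to[0,1]$ be continuous and non-decreasing in each argument. Write $M(g)=M(\mathrm{FNR}(g),\mathrm{FPR}(g))$, and define

$$M_\omega=\inf\big\{M(h)\ :\ (1-\pi)\,\mathrm{FPR}(h)-\pi\,\mathrm{FNR}(h)\ge\omega\big\}.\tag{6}$$

The infimum is over all measurable $h:\mathcal X\to[0,1]$. The constraint is equivalent to $Uh\ge\pi+\omega$.

**Theorem 3.4.**

*(a) For every density $u$ as in Sec 3.1 and every $\eta>0$, there is $m$ with the following property. If a sequence of risk minimizers interpolates at level $\omega$ on all problems $(P,U_\sigma)$, then on one of them*

$$\limsup\ \mathbb E\,M(\widehat g)\ \ge\ \min\{M_\omega,\ M(1-\pi-\omega,0)\}-\eta.$$

*(b) For the zero-one loss, there is a sequence of risk minimizers that interpolates at level $\omega$ and has $\limsup\mathbb E\,M(\widehat g)\le M_\omega$ on every problem. For $\omega=-\pi$ it can be taken to be uPU plus a data-independent regularizer. For $\omega=0$ the same holds with nnPU, and also with abs-PU or DC-PU when $\pi n_u$ is an integer.*

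Whenever $M_\omega\le M(1-\pi-\omega,0)$, so that trivial recall is not worthwhile, Eq.(6) is the exact limit for the given ROC curve. Since $M_\omega$ is non-decreasing in $\omega$, raising the floor cannot improve it.

## 4 Related Works

Risk correction began with nnPU [2]. It was extended to other correction functions and other weak labels in [3, 5, 6], and [7] is a recent survey. Flooding [8] uses a positive floor in supervised learning. The guarantees in this line are estimation-error bounds for classes of controlled complexity. Finite-sample PU bounds for VC classes are given in [9], and the min-max error criterion under label contamination is studied in [10]. Our question and its focus on the two error rates come from [4].

Interpolation can be consistent in supervised learning [11, 12], and [13] distinguishes benign, tempered and catastrophic overfitting. Inconsistency is known for particular rules, including Laplace kernel interpolation [14] and minimum description length [15]. Under random label noise, the latter attains the nearest-neighbor error of [16]. Our lower bounds instead range over all regularizers. The device in Theorem 3.4(b), a simple classifier with a list of exceptions, is standard and is discussed in [15].

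Impossibility results for all regularizers are known in stochastic convex optimization [17] and multiclass learning [18]. Playing a fixed preference order against several data sets is the basic idea of such arguments, and we use it too. Lemma 3.1 is in the spirit of the forbidden-intersection theorem of Frankl and Rödl [19]. Its proof uses the noise operator [20] and a band-limited minorant of Selberg [21].

## 5 Comparing Existing Risk Estimators

Corrected estimators trained to zero risk interpolate at level $0$, provided they are clipped or have finite precision. Fully fitted uPU interpolates at level $-\pi$.

For a class of problems and a criterion $M$, define the *optimal limit at level $\omega$* as $\inf\sup\limsup\mathbb E\,M(\widehat g)$. The supremum is over the class. The infimum is over sequences of risk minimizers that interpolate at level $\omega$ on the whole class.

**Corollary 5.1.**

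*(a) Let $M=R$, and consider the problems with Bayes error $r$, where $0<r\le\frac{\pi(1-\pi)}{2-\pi}$. The optimal limit is $r$ at level $-\pi$. At level $0$ it is*

$$\frac{2r(1-\pi)}{1-\pi+r}.$$

*(b) Let $M=\max\{\mathrm{FNR},\mathrm{FPR}\}$, and consider the problems with $\min_hM(h)=e\in(0,1/2)$. The optimal limit is $e$ at level $-\pi$. It is also $e$ at level $0$ if $\pi\le1/2$. If $\pi>1/2$ and $e\le\frac{(1-\pi)^2}{\pi^2+(1-\pi)^2}$, then at level $0$ it is*

$$\frac{\pi e}{\pi e+(1-\pi)(1-e)}.$$

The value in (a) is the harmonic mean of $r$ and $1-\pi$, so zero training risk nearly doubles a small Bayes error. The value in (b) multiplies the odds of error by $\pi/(1-\pi)$. Table 1 evaluates these formulas at the priors of the four benchmarks in [4].

Table 1: Optimal worst-case limits (%), for $r=5\%$ in the first two rows and $e=5\%$ in the last two.

| Criterion | Estimator | $\pi=0.3$ | $\pi=0.4$ | $\pi=0.6$ | $\pi=0.7$ |
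|---|---|---|---|---|---|
| $R$ | uPU | 5.00 | 5.00 | 5.00 | 5.00 |
| $R$ | nnPU, abs-PU, DC-PU | 9.33 | 9.23 | 8.89 | 8.57 |
| max{FNR, FPR} | uPU | 5.00 | 5.00 | 5.00 | 5.00 |
| max{FNR, FPR} | nnPU, abs-PU, DC-PU | 5.00 | 5.00 | 7.32 | 10.94 |

## 6 Conclusion

Risk correction limits what an interpolating risk minimizer can learn, and no model or regularizer removes the limit. At zero training risk, Bayes consistency on all problems is impossible. Optimal balancing on all problems is possible exactly when $\pi\le1/2$. To avoid the barrier, a minimizer can allow negative empirical risk, stop short of fitting the positives, or use the unlabeled data beyond their empirical risk, as entropy and mixup regularizers do.

## References

[1] du Plessis, M. C., G. Niu, M. Sugiyama. Convex formulation for learning from positive and unlabeled data. In *ICML*. 2015.

[2] Kiryo, R., G. Niu, M. C. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NeurIPS*. 2017.

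[3] Hammoudeh, Z., D. Lowd. Learning from positive and unlabeled data with arbitrary positive shift. In *NeurIPS*. 2020.

[4] Li, X., Y. Dai, B. Wang, C. Li, J. Qu, R. Guan. Balancing positive and negative classification error rates in positive-unlabeled learning. In *NeurIPS*. 2025.

[5] Lu, N., T. Zhang, G. Niu, M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. In *AISTATS*. 2020.

[6] Ishida, T., G. Niu, A. K. Menon, M. Sugiyama. Complementary-label learning for arbitrary losses and models. In *ICML*. 2019.

[7] Wang, W., G. Niu, M. Sugiyama. Recent advances in weakly supervised learning: New supervision paradigms, assumption relaxations, and practical solutions. *arXiv:2608.06896*, 2026.

[8] Ishida, T., I. Yamane, T. Sakai, G. Niu, M. Sugiyama. Do we need zero training loss after achieving zero training error? In *ICML*. 2020.

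[9] Mansouri, F., S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. *arXiv:2507.07354*, 2025.

[10] Scott, C., G. Blanchard, G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. In *COLT*. 2013.

[11] Belkin, M., A. Rakhlin, A. B. Tsybakov. Does data interpolation contradict statistical optimality? In *AISTATS*. 2019.

[12] Bartlett, P. L., P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117:30063–30070, 2020.

[13] Mallinar, N., J. B. Simon, A. Abedsoltan, et al. Benign, tempered, or catastrophic: A taxonomy of overfitting. *arXiv:2207.06569*, 2022.

[14] Rakhlin, A., X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *COLT*. 2019.

[15] Manoj, N. S., N. Srebro. Interpolation learning with minimum description length. *arXiv:2302.07263*, 2023.

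[16] Cover, T., P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

[17] Dauber, A., M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. In *NeurIPS*. 2020.

[18] Hou, E. Local regularization does not characterize multiclass PAC learnability. *arXiv:2607.23449*, 2026.

[19] Frankl, P., V. Rödl. Forbidden intersections. *Transactions of the AMS*, 300:259–286, 1987.

[20] O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] Vaaler, J. D. Some extremal functions in Fourier analysis. *Bulletin of the AMS*, 12:183–216, 1985.

[22] Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.

[23] Boucheron, S., G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# A Proof of Theorems

## A.1 Proof of Lemma 3.1

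*Proof.* The class prior plays no role in this subsection, and $\pi$ denotes the circle constant. Put $\mathrm e(t)=\exp(2\pi it)$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Constants $c,C>0$ and implied constants depend only on $s_0$ and $C_0$.

Suppose that the conclusion fails. We show that $Q^n(B)\to0$ uniformly, which contradicts $Q^n(B)\ge q$.

Let $\Lambda=n^{1/40}$, and let $H$ be the event $|S_g(z)-k-sn|\le\Lambda\sqrt n$. By Eq.(3), $\Pr(H)\to1$. A *$\tau$-copy* of a sample keeps each coordinate independently with probability $\tau$ and otherwise redraws it from $Q$. For a $\tau$-copy $y$ of $z$, define

$$\Phi_\tau(\theta)=\mathbb E\big[1_H1_B(y)\,\mathrm e\big(\theta(S_g(y)-k)\big)\big].$$

**Step 1: Memorization gives Fourier decay.** We claim that

$$|\Phi_\tau(\theta)|\le Ce^{-cn\theta^2}\qquad\text{for }\tau\in[\tfrac14,\tfrac34],\ |\theta|\le\tfrac12.\tag{7}$$

Let $I$ be the set of kept coordinates. Let $(g',z',I')$ be a conditionally independent copy of $(g,z,I)$ given $y$. Put $O=I\cap I'$ and $D=g-g'$.

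For $j\notin O$, there are three cases: $j$ lies in $I$ only, in $I'$ only, or in neither. In each case $(z_j,z_j')$ has law $Q\otimes Q$. Hence, given $(g,g',z,z',O)$, the coordinates of $y$ are independent. For $j\notin O$, the coordinate $y_j$ equals each of $z_j$ and $z_j'$ with probability $\frac\tau{1+\tau}\ge\frac15$, and is a fresh draw from $Q$ with probability $\frac{1-\tau}{1+\tau}\ge\frac17$.

Let $\phi_j$ be the conditional mean of $\mathrm e(\theta D(y_j))$. By Cauchy–Schwarz,

$$|\Phi_\tau(\theta)|^2\le\mathbb E\,\Big|\mathbb E\big[1_H\mathrm e(\theta S_g(y))\mid y\big]\Big|^2\le\mathbb E\Big[1_H\prod_{j\notin O}|\phi_j|\Big].\tag{8}$$

Let $\nu$ be the empirical measure of $(z_j)_{j\notin O}$. The set $O$ is independent of $(g,z)$ and omits each index independently with probability $1-\tau^2\ge7/16$. On $H$ we have $S_g(z)/n-Qg=2s+o(1)$. Also, given $(O,z',g')$, the points $(z_j)_{j\notin O}$ are i.i.d. from $Q$. By Hoeffding's inequality, on $H$ and outside an event of probability $Ce^{-cn}$,

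$$|O^c|\ge n/4,\qquad \nu g-Qg\ge3s/2,\qquad|\nu g'-Qg'|\le s/2.$$

With $\Sigma=g+g'$, it follows that $\nu D-QD\ge s$ and $\nu\Sigma-Q\Sigma\ge s$.

Let $\|t\|$ be the distance from $t$ to $2\mathbb Z$, and put

$$\beta=\iint\|D(\zeta)-D(\xi)\|\,d\nu(\zeta)\,dQ(\xi),\qquad a=Q(1-|D|).$$

For $t,t'\in[-1,1]$, the quantity $\|t-t'\|$ is at least $\big||t|-|t'|\big|$ and at least $(1-|t'|)|t-t'|/2$. Since $|\Sigma-1|\le1-|D|$, the first bound gives

$$s\le\nu(1-|D|)+a\le2a+\beta.$$

For every $\xi$ we also have $s\le\int|D-D(\xi)|\,d(\nu+Q)$. Multiply by $(1-|D(\xi)|)/2$ and integrate over $\xi\sim Q$. The second bound and the triangle inequality give

$$sa/2\le\beta+\iint\|D(\xi')-D(\xi)\|\,dQ(\xi')\,dQ(\xi)\le3\beta.$$

Together these yield $\beta\ge s^2/13$.

For $|\theta|\le1/2$ and $|t|\le2$, we have $1-\cos(2\pi\theta t)\ge8\theta^2\|t\|^2$. Express $|\phi_j|^2$ through two independent copies of $y_j$, and retain the case where the first equals $z_j$ and the second is fresh. This gives

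$$1-|\phi_j|^2\ge\frac8{35}\,\theta^2\int\|D(z_j)-D(\xi)\|^2\,dQ(\xi).$$

By Jensen's inequality, the sum over $j\notin O$ is at least $\frac2{35}n\theta^2\beta^2$. The product in Eq.(8) is therefore at most $e^{-cn\theta^2}$ outside the exceptional event. This proves Eq.(7).

**Step 2: A missed value forces a nearly empty window.** Let $\psi(t)=\int_{-1/2}^{1/2}\kappa(\theta)\mathrm e(\theta t)\,d\theta$. For the integer assertion, take $\kappa=1$, so that $\psi$ vanishes at every nonzero integer. For the general assertion, take

$$\kappa(\theta)=1-2|\theta|+\frac{\sin(4\pi|\theta|)}{2\pi},\qquad\text{so that}\qquad\psi(t)=\frac{\operatorname{sinc}^2(t/2)}{2(1-t^2/4)}.$$

This $\psi$ is non-positive for $|t|\ge2$. In both cases $\kappa$ is Lipschitz and $\kappa(0)=1$. Because the conclusion fails, $\psi(S_g(y)-k)\le0$ whenever $y\in B$. Hence $\int_{-1/2}^{1/2}\kappa\,\Phi_\tau\le0$.

Let $\chi=\operatorname{sinc}^2$ and $W=\sqrt n/\Lambda^2$. Then $\chi(t/W)=W\int(1-W|\theta|)_+\mathrm e(\theta t)\,d\theta$. On $[-\frac12,\frac12]$ we have $|(1-W|\theta|)_+-\kappa(\theta)|\le CW|\theta|$. By Eq.(7), for every $\tau\in[\frac14,\frac34]$,

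$$\mathbb E\Big[1_H1_B(y)\,\chi\Big(\frac{S_g(y)-k}W\Big)\Big]\le CW^2\int|\theta|e^{-cn\theta^2}d\theta\le C\Lambda^{-4}.\tag{9}$$

**Step 3: Moving the window.** Put $\delta=\Lambda^{-12}$ and $\tau_*=\frac12+\delta$. Let $y^*$ be a $\tau_*$-copy of $z$. For integers $|i|\le C_1\Lambda^3$, with a constant $C_1$ fixed below, put

$$\tau_i=\frac12+\frac{iW}{4n},\qquad\rho_i=\frac{\tau_i}{\tau_*}.$$

For large $n$, we have $\delta/2\le1-\rho_i\le3\delta$. Let $y^{(i)}$ be a $\rho_i$-copy of $y^*$. It is then a $\tau_i$-copy of $z$. Given $(g,z,y^*)$, the sum $S_g(y^{(i)})$ has variance at most $3\delta n$ and mean

$$\mu_i=nQg+\rho_i\big(S_g(y^*)-nQg\big).$$

Let $H^*$ be the part of $H$ on which $S_g(y^*)$ is within $\Lambda\sqrt n$ of its mean given $(g,z)$. Then $\Pr(H^*)\to1$. On $H^*$,

$$\mu_i-k=isW/2+O(\Lambda\sqrt n),$$

with an implied constant independent of $C_1$. For $C_1$ large enough, $\mu_i-k$ therefore changes sign within the range of $i$. Also $|\mu_{i+1}-\mu_i|\le W/2$. Put $\chi_i=\chi((\mu_i-k)/W)$. Since $\chi>1/3$ on $[-\frac12,\frac12]$,

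$$1_{H^*}\le3\sum_i1_H\chi_i.\tag{10}$$

Let $T_\rho$ denote averaging over a $\rho$-copy. This operator multiplies the degree-$j$ part of the orthogonal Efron–Stein decomposition of $L^2(Q^n)$ by $\rho^j$ [20, Ch. 8]. Thus

$$\big\|T_{\rho_i}1_B-T_{\rho_0}1_B\big\|_{L^2}\le\sup_j|\rho_i^j-\rho_0^j|\le\frac{2|\rho_i-\rho_0|}\delta\le\frac{C\Lambda^{13}}{\sqrt n}=C\Lambda^{-7}.$$

Since $\chi$ is bounded and Lipschitz, Eq.(9) gives

$$\begin{aligned}\mathbb E\big[1_H\chi_i\,T_{\rho_0}1_B(y^*)\big]&\le\mathbb E\big[1_H\chi_i1_B(y^{(i)})\big]+C\Lambda^{-7}\\&\le C\Lambda^{-4}+C\sqrt{\delta n}/W+C\Lambda^{-7}\le C\Lambda^{-4}.\end{aligned}$$

Summing over the $O(\Lambda^3)$ indices and using Eq.(10), we obtain

$$Q^n(B)=\mathbb E\,T_{\rho_0}1_B(y^*)\le1-\Pr(H^*)+C/\Lambda\to0.\qquad\square$$

## A.2 Proof of Theorem 3.2

The labeled positives and the random seed are independent of $(\sigma,\mathcal D_u)$. We condition on them, so that $\Psi$ is fixed. Write $n=n_u$. For an unlabeled sample $x$, let $g_x$ be the output and $\widehat U_x$ the empirical measure. We discard the null set on which $g_x$ is undefined.

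We may assume $m\ge2K/\varepsilon$, since otherwise Theorems 3.2 and 3.3 are vacuous. Let $\operatorname{dist}(\sigma,\sigma')$ be the fraction of positions at which two permutations differ, and put $\alpha=2e^{-m\varepsilon^2/(32K^2)}$.

**Lemma A.1.** *Fix a model $g$.*

*(i) $|U_\sigma g-U_{\sigma'}g|\le K\operatorname{dist}(\sigma,\sigma')$.*

*(ii) $\Pr(|U_\sigma g-Pg|>\varepsilon)\le\alpha$.*

*(iii) If two sets of permutations satisfy $\Pr(A)\Pr(A')>e^{-mt^2/16}$ with $t>0$, then $\operatorname{dist}(A,A')<t$.*

*Proof.* Part (i) follows from $0\le u\le K$.

Maurey's inequality [22, Sec. 4.1] states that $\Pr(F-\mathbb EF\ge t)\le e^{-mt^2/8}$ for every $1$-Lipschitz $F$ and $t\ge0$. Since $u$ is monotone, its oscillations on the $m$ cells sum to at most $K$. Hence $|\mathbb E_\sigma u_\sigma-1|\le K/m\le\varepsilon/2$ pointwise. Applying the inequality to $\pm U_\sigma g/K$ gives (ii).

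For (iii), let $F=\operatorname{dist}(\cdot,A)$ and $b=\mathbb EF$. If $\operatorname{dist}(A,A')\ge t$, then $\Pr(A)\Pr(A')\le e^{-m(b^2+(t-b)_+^2)/8}\le e^{-mt^2/16}$. □

**Lemma A.2.** *Let $E$ be a set of pairs $(\sigma,x)$ on which $|U_\sigma g_x-Pg_x|>\varepsilon$. Suppose $\Pr(E)=3p$ with $p\ge\alpha$. Then $E$ splits into sets $E_1,E_2$, each of probability at least $p$, such that*

$$\Psi(g_x,\widehat U_yg_x)>\Psi(g_x,\widehat U_xg_x)\qquad\text{for all }(\sigma,x)\in E_1,\ (\sigma',y)\in E_2.\tag{11}$$

*Moreover, each set $A_i=\{\sigma:\Pr(E_i\mid\sigma)\ge p/2\}$ has probability at least $p/2$.*

*Proof.* Order the ranks $\mathrm{rk}(x)=(\Psi(g_x,\widehat U_xg_x),\iota(g_x))$ lexicographically. A rank determines a model. By Lemma A.1(ii), each rank therefore carries probability at most $\alpha$ within $E$.

Take a quantile of the first coordinate, and then of the second. This gives an initial segment of ranks whose probability within $E$ lies in $[p,p+\alpha]$. Let $E_1$ be this part of $E$, and let $E_2$ be the rest.

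If Eq.(11) failed, minimality of $g_y$ would give

$$\mathrm{rk}(y)\le\big(\Psi(g_x,\widehat U_yg_x),\iota(g_x)\big)\le\mathrm{rk}(x),$$

a contradiction. The last assertion follows from $p\le\Pr(E_i)\le\Pr(A_i)+p/2$. □

*Proof of Theorem 3.2.* For every $g$,

$$(1-\pi)\mathrm{FPR}(g)-\pi\big(\mathrm{FNR}(g)-\widehat R_p^+(g)\big)=Ug-\pi\widehat Pg.\tag{12}$$

Thus Eqs.(4) and (5) both fail exactly on the event

$$E=\big\{U_\sigma g_x+\varepsilon<\widehat U_xg_x<Pg_x-\varepsilon\big\}.$$

Put $\Delta=e^{-m\pi^2\varepsilon^2/(512K^4)}$ and $\gamma=\pi\varepsilon/(4K)$. Suppose $\Pr(E)=3p$ with $p>16\Delta$. Then $\alpha\le2\Delta<p/8$, so Lemma A.2 applies. We contradict Eq.(11) for all $n$ beyond a bound that depends only on $m,\varepsilon,\pi,K$.

**Step 1: Choosing two problems.** Define the *type* of $(\sigma,x)\in E_1$ to consist of $\sigma$, the integer $\lfloor S_{g_x}(x)\rfloor$, and the integers $\lfloor nU_{\sigma''}g_x\rfloor$ for all permutations $\sigma''$. There are at most $m!(n+1)^{m!+1}$ types. Put $J=m!+2$, and call a type *frequent* if its pairs have total probability at least $n^{-J}$. For large $n$, the frequent types carry probability at least $p/2$.

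For each frequent type $t$, choose a representative $(\sigma_t,x_t)$. Put $g_t=g_{x_t}$, $v_t=\widehat U_{x_t}g_t$, and

$$V_t=\{\sigma':U_{\sigma'}g_t\le v_t-2\gamma\}.$$

Each $V_t$ contains $\sigma_t$, so the union of these sets has probability at least $p/2$. Since $v_t<Pg_t-\varepsilon$, each has probability at most $\alpha<p/8$. Adding them one at a time, we obtain a subunion $V$ with $p/8\le\Pr(V)\le p/4$.

Now $\Pr(A_2\setminus V)\ge p/4$, and $p^2/32>\Delta^2=e^{-m(\gamma/K)^2/16}$. By Lemma A.1(iii), some $\sigma'\in A_2\setminus V$ is at distance less than $\gamma/K$ from some $V_t\subseteq V$. Fix this $\sigma'$ and $t$, and put $Q=U_{\sigma'}$. By Lemma A.1(i) and $\sigma'\notin V_t$,

$$s:=v_t-Qg_t\in(\gamma,2\gamma).$$

**Step 2: Transferring the memorized points.** Define

$$\lambda=\frac{2s}{v_t-U_{\sigma_t}g_t}\le\frac{4\gamma}\varepsilon=\frac\pi K<1.$$

All densities lie in $[\pi,K]$, so $Q'=(Q-\lambda U_{\sigma_t})/(1-\lambda)$ is a probability distribution.

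Draw $x\sim U_{\sigma_t}^n$, conditioned on $(\sigma_t,x)$ lying in $E_1$ with type $t$. Put $g=g_x$. Form $z^\circ$ by keeping each $x_j$ independently with probability $\lambda$, and otherwise drawing from $Q'$. By the definition of a type,

$$nQg=n(v_t-s)+O(1),$$

$$\mathbb E[S_g(z^\circ)\mid x]=\lambda S_g(x)+n\big(Qg-\lambda U_{\sigma_t}g\big)=n(v_t+s)+O(1).$$

The conditional variance of $S_g(z^\circ)$ is at most $n$.

Without the conditioning, $z^\circ$ would have law $Q^n$. Its actual law therefore has density at most $n^J$ with respect to $Q^n$. Marton's inequality [23, Ch. 8] states that any law $\mu$ can be coupled with $Q^n$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu\|Q^n)/2}$. We thus obtain $z\sim Q^n$, jointly with $(x,z^\circ)$, such that

$$\mathbb E\,|S_g(z)-n(v_t+s)|\le\sqrt{Jn\ln n/2}+\sqrt n+O(1).$$

**Step 3: Reproducing the empirical risk.** For $\{0,1\}$-valued models, put $k=nv_t$. Otherwise put $k=4\lfloor nv_t/4\rfloor+2$. In both cases $|k-nv_t|\le2$, so Eq.(3) holds with $C_0$ depending only on $m$.

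Let $B=\{y:(\sigma',y)\in E_2\}$. Then $Q^n(B)\ge p/2>8\Delta$. Apply Lemma 3.1 with $s_0=\gamma$, $q=8\Delta$, and $\mathcal G_0$ the set of outputs of type $t$. We obtain $(\sigma_t,x)\in E_1$ of type $t$ and $y\in B$ such that $S_{g_x}(y)=S_{g_x}(x)$ in the first case, and $\lfloor S_{g_x}(y)/4\rfloor=\lfloor S_{g_x}(x)/4\rfloor$ in the second. In either case the two sides of Eq.(11) are equal, a contradiction.

Hence $\Pr(E)\le48\Delta$. □

## A.3 Proof of Theorem 3.3

*Proof.* We keep the notation of Appendix A.2 and put $v(g)=\pi\widehat Pg+\varphi(g)$. By Eq.(12), the conclusion fails exactly on

$$E=\big\{U_\sigma g_x<v(g_x)-\varepsilon,\ \ |U_\sigma g_x-Pg_x|>\varepsilon\big\}.$$

Suppose $\Pr(E)=3p$ with $p>2e^{-m\varepsilon^2/(128K^2)}+2e^{-n\varepsilon^2/2}$. Then $p\ge\alpha$, so Lemma A.2 applies. By Lemma A.1(iii), some $\sigma\in A_1$ and $\sigma'\in A_2$ are at distance less than $\varepsilon/(2K)$.

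Choose $x$ with $(\sigma,x)\in E_1$. Then $U_{\sigma'}g_x<v(g_x)-\varepsilon/2$. By Hoeffding's inequality, a sample $y\sim U_{\sigma'}^n$ has $\widehat U_yg_x>v(g_x)$ with probability at most $e^{-n\varepsilon^2/2}<p/2$.

Some $(\sigma',y)\in E_2$ therefore satisfies $\widehat U_yg_x\le v(g_x)$. Clipping gives $\Psi(g_x,\widehat U_yg_x)\le\Psi(g_x,\widehat U_xg_x)$, which contradicts Eq.(11). □

## A.4 Proof of Theorem 3.4

*Proof of (a).* The value $M_\omega$ is the same for all $\sigma$, since permuting cells preserves $P$. Put $c=1-\pi-\omega>0$, and fix $\varepsilon\in(0,c/2)$.

Choose $m$ large. By Theorem 3.2 or 3.3 and the definition of interpolation, the following holds with probability at least $1-\varepsilon$ for all large sample sizes:

$$U_\sigma\widehat g\ge\pi+\omega-2\varepsilon\qquad\text{or}\qquad\mathrm{FNR}(\widehat g)\ge c-2\varepsilon.$$

Indeed, the exceptional case of Theorem 3.3 is $|U_\sigma\widehat g-P\widehat g|\le\varepsilon$, and it implies the second alternative whenever the first fails.

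In the first case, put $t=2\varepsilon/c$ and $h=(1-t)\widehat g+t$. Then $1-U_\sigma h\le(1-t)(1+t)c\le c$, so $h$ is feasible in Eq.(6). Its error rates are within $t$ of those of $\widehat g$. In the second case, $M(\widehat g)\ge M(c-2\varepsilon,0)$.

By uniform continuity of $M$, for $\varepsilon$ small enough the average of $\mathbb E\,M(\widehat g)$ over $\sigma$ is eventually at least $\min\{M_\omega,M(c,0)\}-\eta$. There are finitely many permutations, so one of them attains this bound infinitely often. □

*Proof of (b).* Choose $d\to\infty$ with $d=o(\min\{n_p,n_u\})$. Let $\mathcal H_d$ consist of the unions of cells in the partition of $[0,1)$ into $d$ equal intervals. By Hoeffding's inequality and a union bound,

$$\max_{h\in\mathcal H_d}\big(|\widehat Ph-Ph|+|\widehat Uh-Uh|\big)\to0\quad\text{in probability}.\tag{13}$$

The models are the indicators of the sets $g=(h\cup F_+)\setminus F_-$. Here $h\in\mathcal H_d$, $F_+\subset h^c$ and $F_-\subset h$, with $|F_+|\le n_p$ and $|F_-|\le n_u$. Since $U$ is atomless, $g$ and $h$ have the same error rates, and all sample points are almost surely distinct. With $a=|F_+|/n_p$ and $b=|F_-|/n_u$, define

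$$\Omega(g)=M\Big(a,\ \frac{\omega+b+\pi a}{1-\pi}\Big)+\frac{a+b}d,$$

where the second argument of $M$ is truncated to $[0,1]$.

Put $k=\lfloor(\pi+\omega)n_u\rfloor$, and let $\widehat g$ minimize $\Omega$ over either of the sets

$$Z_==\{g:\widehat Pg=1,\ n_u\widehat Ug=k\},\qquad Z_\le=\{g:\widehat Pg=1,\ n_u\widehat Ug\le k\}.$$

Both are nonempty, as is seen by taking $h=\mathcal X$. The regularizer takes finitely many values and strictly increases with the list sizes. Its minimizers therefore list only sample points, so there are finitely many of them and the tie-breaking is well defined.

Both learners interpolate at level $\omega$. The first has finite precision, and the second is clipped at $\omega$.

The set $Z_=$ is the set of minimizers of uPU when $\omega=-\pi$. It is the set of minimizers of abs-PU and of DC-PU when $\omega=0$ and $\pi n_u$ is an integer. For $\omega=0$, the set $Z_\le$ is the set of minimizers of nnPU. These estimators take finitely many values for given sample sizes. Adding a sufficiently small multiple of $\Omega$ to them thus yields the same learners.

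It remains to bound $M(\widehat g)$. Every $g\in Z_\le$ satisfies $1-\widehat Ph\le a$ and $\widehat Uh\le\pi+\omega+b$. Since $(1-\pi)\mathrm{FPR}(h)=Uh-\pi+\pi\,\mathrm{FNR}(h)$, Eq.(13) gives

$$M(\widehat g)\le\Omega(\widehat g)+o_P(1).\tag{14}$$

Now fix $h^*:\mathcal X\to[0,1]$ with $Uh^*>\pi+\omega$. By Lyapunov's convexity theorem for atomless measures, some measurable set has $P$-mass $Ph^*$ and $U$-mass $Uh^*$. Approximate this set in $U$-measure by sets $h_d\in\mathcal H_d$. Since $P\le U/\pi$, the approximation also holds in $P$-measure.

With probability tending to one, $n_u\widehat Uh_d\ge k$. Let $F_+$ consist of the labeled positives outside $h_d$. Let $F_-$ consist of $n_u\widehat Uh_d-k$ unlabeled points inside $h_d$. The resulting model lies in $Z_=$, and its regularizer tends to $M(h^*)$ in probability. By Eq.(14) and boundedness, $\limsup\mathbb E\,M(\widehat g)\le M(h^*)$.

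Finally, mixing any feasible $h$ in Eq.(6) with the constant $1$ makes the constraint strict, at an arbitrarily small cost in $M$. Taking the infimum over $h^*$ completes the proof. □

## A.5 Proof of Corollary 5.1

*Proof.* At level $-\pi$ the constraint in Eq.(6) is vacuous, so Theorem 3.4(b) gives the claims. For level $0$, we show that each stated value is the maximum of $M_0$ over the class, and that a problem from Sec 3.1 attains it. The assumed bounds on $r$ and $e$ say precisely that this value is at most $M(1-\pi,0)$. The two parts of Theorem 3.4 then match.

**(a)** Let $A$ be the positive set of a Bayes classifier, and put $a=\pi\,\mathrm{FNR}(1_A)\le r$. Then $U(A)=\pi+r-2a$. If $2a\le r$, then $M_0=r$.

Otherwise, take $h=1$ on $A$ and $h=1-\frac{1-\pi}{1-\pi-r+2a}$ off $A$. Then $Uh=\pi$, so

$$R(h)=2\pi\,\mathrm{FNR}(h)=\frac{2a(1-\pi)}{1-\pi-r+2a}\le\frac{2r(1-\pi)}{1-\pi+r}.$$

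For the converse, let $u=\pi$ on $[0,1-r/\pi)$ and $u=\pi(1-\pi+r)/r$ on the remaining interval. This problem has Bayes error $r$. Let $h_2$ be the average of $h$ on the second interval. Then $R(h)\ge r+(1-\pi-r)h_2$. The constraint $Uh\ge\pi$ forces $h_2\ge r/(1-\pi+r)$, and substituting gives the stated value.

**(b)** The set of attainable pairs $(\mathrm{FNR},\mathrm{FPR})$ is compact and convex, and it contains $(1,0)$ and $(0,1)$. A minimizer $h$ of $M$ has both error rates equal to $e$. Otherwise, mixing it with a constant classifier would improve it. Thus $Uh=\pi+(1-2\pi)e$.

If $\pi\le1/2$, this $h$ is feasible, so $M_0=e$. Theorem 3.4(b) attains this value, and no classifier does better.

Let $\pi>1/2$, and put $Z=\pi e+(1-\pi)(1-e)=1-Uh$. The classifier $h'=1-\frac{1-\pi}Z(1-h)$ satisfies

$$Uh'=\pi,\qquad\mathrm{FNR}(h')=\frac{(1-\pi)e}Z,\qquad\mathrm{FPR}(h')=\frac{\pi e}Z.$$

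Hence $M_0\le\pi e/Z$.

For the converse, let $P$ be uniform. Let $N$ spread mass $e$ uniformly on $[0,1-e)$ and mass $1-e$ uniformly on $[1-e,1)$. Every classifier has $\mathrm{FNR}+\mathrm{FPR}\ge2e$, and the indicator of $[0,1-e)$ has both rates equal to $e$. So this problem lies in the class.

Moreover, $dN/dU\le(1-e)/Z$. Any $h$ with $Uh\ge\pi$ therefore satisfies

$$1-\mathrm{FPR}(h)\le\frac{1-e}Z\,(1-Uh)\le\frac{(1-\pi)(1-e)}Z,$$

that is, $\mathrm{FPR}(h)\ge\pi e/Z$. □

# B Limitations

The lower bounds concern exact minimizers of the form (2). They apply to gradient training only when its outcome is described by such an objective. They do not cover early stopping or regularizers computed from the unlabeled data.

For real-valued symmetric losses, the bounds concern the class risks under the training loss. They transfer to thresholded predictions when the test outputs saturate, and we make no claim otherwise. Theorem 3.2 also leaves classifiers with trivial recall unconstrained, and its threshold $n_0$ is large and not optimized.

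In the hard families, the positives alone reveal nothing about the optimal classifier. Real data can be more favorable, so the results do not predict the benchmark measurements in [4]. The regularizer of Theorem 3.4(b) establishes sharpness and is not proposed as a practical method.
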